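# Fishing for Surprise in Data Cleaning: Planning Ahead vs. Peeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fact-checker who wants to counter a claim can fix in advance which values to clean, or can peek at each corrected value before choosing the next. We ask how much peeking inflates the chance of a rare surprise. Consider a linear query over independent values with arbitrary distributions. Suppose that no affordable plan moves the result by more than $(1-\epsilon)\tau$ with probability above $\delta$. We show that peeking moves it by more than $\tau$ with probability $O_\epsilon(\delta\log^k(1/\delta))$, whatever the size of the database. With unit costs, $k=0$. With additive costs, $k=0$ for $\epsilon>1/2$ and $k=1$ otherwise. With arbitrary monotone costs, $k=\lfloor\log_2(1/\epsilon)\rfloor$. Each bound is tight up to a constant factor, except possibly at the values of $\epsilon$ where its exponent changes.

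## 1 Introduction

Fact-checkers rarely have the resources to verify every number behind a claim. Sintos, Agarwal and Yang [15] studied two ways of choosing which numbers to clean. MinVar minimizes the remaining variance of a query, and MaxPr maximizes the probability that its result changes by a surprising amount. They warned that the second goal can bias the checker.

Both of their problems select all values upfront. A real checker sees one correction before ordering the next, and this gives her another way to fish.

**Example 1.** Two large corrections would overturn a mayor's claim about crime. A checker audits precinct records one at a time, moving from cheap and unpromising audits to expensive and promising ones. When an error turns up, she spends her remaining money on the best outside audit that she can still afford.

Suppose that each of $M$ ways of dividing the money has the same small chance $\delta$ of producing two corrections. A fixed plan must commit to one division. The checker benefits from all of them and succeeds with probability about $M\delta$. Section 3.4 realizes this scenario with $M=\Theta(\log(1/\delta))$.

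How far can this go? If a surprise is rare under every fixed plan, how rare must it remain under peeking? Adaptive cleaning is suggested in [15] as a direction for algorithm design. Our question concerns the weight of the evidence that it produces, so we need multiplicative bounds for arbitrarily small probabilities.

**Our contributions.** We compare peeking at threshold $\tau$ with planning at threshold $(1-\epsilon)\tau$, under the same budget. Some slack is necessary (Example 2). If the best plan succeeds with probability $\delta$, the largest factor gained by peeking is as follows, for fixed $\epsilon$ and $\delta\to0$.

| Cleaning costs | $\epsilon>1/2$ | $2^{-d-1}<\epsilon<2^{-d}$, $d\ge1$ |
|---|---|---|
| unit | $\Theta(1)$ | $\Theta(1)$ |
| additive, as in [15] | $\Theta(1)$ | $\Theta(\log(1/\delta))$ |
| monotone | $\Theta(1)$ | $\Theta(\log^d(1/\delta))$ |

For two-sided surprises, the bounds need only independence. For one-sided surprises, they hold if the errors are symmetric, or if the checker gives up once the result has moved by more than $\tau$ in the wrong direction. Example 3 shows that some such condition is needed.

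## 2 Model

### 2.1 Problem Definition

Object $i\in\{1,\dots,n\}$ has current value $u_i$ and true value $X_i$. The $X_i$ are independent, and the query is $f(\mathbf X)=a_0+\sum_i a_iX_i$. Put $Y_i=a_i(u_i-X_i)$. Cleaning a set $T$ lowers the query result by $Y(T)$. Throughout, $x(T)=\sum_{i\in T}x_i$ and $x^\pm=\max\{\pm x,0\}$.

**Costs.** A set $T$ is *affordable* if $|T|\le C$ (unit costs), or if $c(T)\le C$ for given $c_i\ge0$ (additive costs). With monotone costs, the affordable sets may be any nonempty family closed under subsets.

**Plans and policies.** A *plan* is an affordable set. The optimum of MaxPr is
$$\mathsf{Plan}(\tau)=\max_{T\text{ affordable}}\Pr[Y(T)>\tau].$$
A *policy* cleans objects one at a time and keeps the cleaned set affordable. It uses the outcomes so far to choose the next object or to stop. By fixing its random seed, we may assume that it is deterministic.

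Let $S_t$ be the sum of the first $t$ outcomes $Y_i$. Let $\mathsf{Peek}(\tau)$ be the supremum, over policies, of the probability that the final sum exceeds $\tau$. The *guarded* value $\mathsf{Peek}^\circ(\tau)$ also requires $S_t\ge-\tau$ for all $t$.

**Example 2 (Slack is necessary).** Fix $M\ge2$. For $t\le2^M$, stage $t$ has $M$ objects of cost $(2M)^t$. Each is a fair sign times $v_t=(8M)^{t-2^M-1}$. Let $C_t<(2M)^{t+1}$ be the total cost of stages $1,\dots,t$, and let $C=3C_{2^M}$. A further object, *closer* $t$, costs $C-C_t$ and is a fair sign times $1-(M-1)v_t$.

All stages together contribute less than $1$ in absolute value, and those before $t$ contribute less than $v_t$. A plan can afford at most one closer, and closer $t$ excludes all later stages. To exceed $1$ with it, the plan needs the closer and at least $M-1$ objects of stage $t$, all positive. Hence $\mathsf{Plan}(1)\le2^{-M}$.

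A policy can wait for an all-positive stage and then buy its closer. So $\mathsf{Peek}^\circ(1)\ge(1-1/e)/2$.

**Example 3 (The guard is necessary).** Let $n\ge2$ and let every set be affordable. Let $Y_i$ equal $(n-1)(4n)^i$ with probability $1/n$, and $-(4n)^i$ otherwise. These errors have mean zero. The largest index in a plan decides the sign of its sum, so $\mathsf{Plan}(0)\le1/n$. Cleaning in increasing order until the first positive outcome gives $\mathsf{Peek}(1)\ge1-1/e$. This is the gambler's doubling strategy.

### 2.2 Application in Fact Checking

The bias of a linear claim, as defined in [15], is an affine query. Our results therefore cover the search for counterarguments to such claims, including window aggregate comparisons.

**Comparing the two objectives.** For these queries, peeking does nothing for MinVar. A run that cleans $T$ leaves variance $\sum_{i\notin T}a_i^2\mathbf{Var}[X_i]$, exactly as the plan $T$ does.

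With normal errors centered at the current values, peeking also does little for MaxPr. Embedding a run in Brownian motion and using the reflection principle gives $\mathsf{Peek}(\tau)\le2\,\mathsf{Plan}(\tau)$. The logarithms in our table come from rare gross errors combined with unequal costs.

## 3 Bounds

Fix $\epsilon\in(0,1)$ and scale so that $\tau=1$. Assume $\mathsf{Plan}(1-\epsilon)\le\delta$ with $0<\delta\le1$, and put
$$L=1+\ln(1/\delta),\qquad d=\lfloor\log_2(1/\epsilon)\rfloor .$$
Let $k=0$ for unit costs, $k=\min\{1,d\}$ for additive costs, and $k=d$ for monotone costs.

Choose $\eta$ such that $1/\eta\ge18$ is an integer and $\epsilon'=\epsilon-12\eta$ satisfies $2^{d+1}\epsilon'>1+\eta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$. The lemmas of this section are proved in the appendix.

### 3.1 Patterns and Blocks

We describe a successful run by a few large outcomes and the sum of the small ones. A *pattern* is a tuple $(b,s_1,\dots,s_r,z)$ with
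$$0<b\le\eta^3,\quad s_j\ge b,\quad -2\le z\le1,\quad 1-3\eta-z^+\le\textstyle\sum_js_j\le1+\eta,$$
and with $rb\le\eta$ if $z>0$. Put $Z_i=Y_i\mathbf 1[Y_i<b]$, so that $Z_i\le Y_i$.

A run *matches* the pattern if some prefix $T$ has $Z(T)\ge z$ and contains outcomes of at least $s_1,\dots,s_r$, in this order.

**Lemma 3.1.** *There is a finite list of patterns, depending only on $\eta$, such that every successful guarded run matches one of them.*

Fix a pattern and a policy. It suffices to bound the probability of a match. We may assume $\delta<\frac12e^{-4/b}$, since otherwise that probability is trivially $O(\delta)$.

Cut the run into consecutive *blocks* $B_1,\dots,B_r$. Block $j$ ends at its first outcome of at least $s_j$, called its *jump*. Stop the run once all blocks are complete and the cleaned set $T$ has $Z(T)\ge z$. Define the monotone, subadditive set function
$$H_j(E)=\min\Big\{1,\sum_{i\in E}\Pr[Y_i\ge s_j]\Big\}.$$
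Let $h_j=H_j(B_j)$. Let $h_j'$ be the same quantity after deleting from $B_j$ one object that maximizes $\Pr[Y_i\ge s_j]$. The *span* of block $j$ is
$$J_j=[\ell_j,\ell_j'],\qquad \ell_j=\ln(1/h_j),\quad \ell_j'=\ln(1/h_j')\le\infty .$$
Roughly, a plan that cleans $B_j$ gets one jump with probability $h_j$, and two with probability $h_jh_j'$.

### 3.2 Comparing Runs with Plans

We handle the small outcomes by a change of measure. Let
$$\Lambda_i(\lambda)=\ln\mathbb E e^{\lambda Z_i},\qquad \rho=1-\eta/4,\qquad \Gamma=\{\rho^{-t}/b:t=0,1,\dots\}.$$
For $\gamma\in\Gamma$, define a law $Q_\gamma$ on runs. When object $i$ is cleaned, multiply the law of its outcome by $e^{-\Lambda_i(\rho\gamma)^+}$ if the outcome is a jump, and by $e^{\rho\gamma Z_i-\Lambda_i(\rho\gamma)}$ otherwise.

Since $Z_i=0$ at a jump, the total mass is at most $1$. The missing mass aborts the run. A jump is never more likely under $Q_\gamma$ than under the true law. Let $W_\gamma$ be the product of the multipliers along the run.

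**Lemma 3.2.** *Under $Q_\gamma$, condition on the history before block $j$. For all real $\alpha\le\beta$,*
$$\mathbb E\big[e^{\ell_j}\,\mathbf 1[\text{block }j\text{ is completed and }J_j\cap[\alpha,\beta]\ne\varnothing]\big]\le4+\beta-\alpha .$$

Thus a policy can gain much only by leaving many positions open for the spans. The next two lemmas limit these positions.

**Lemma 3.3.** *Almost every matching run can be assigned a class $(\gamma,R)$, with $\gamma\in\Gamma$ and $R\ge\gamma$ an integer, such that:*

*(a) $W_\gamma\, e^{\ell_1+\dots+\ell_r}=\Omega(e^{\eta R/4}/\delta)$;*

*(b) $|\ell_1+\dots+\ell_r-L|=O(R)$;*

*(c) if $I,I'\subseteq\{1,\dots,r\}$ are disjoint and $s(I')-s(I)<\epsilon'$, then $\ell(I')\le\ell'(I)+O(R)$.*

Part (c) holds because a plan may skip the jumps in $I'$ and take a second jump from each block in $I$.

Call $j$ *large* if $s_j\ge\epsilon'$. Let $A$ be the set of large indices other than the last one.

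**Lemma 3.4.** *For each class $(\gamma,R)$ there is a set $\mathcal N\subset\mathbb R^A$ of $O((LR)^k)$ points with the following property. For every run of the class, some $y\in\mathcal N$ has $\operatorname{dist}(y_j,J_j)=O(R)$ for all $j\in A$.*

### 3.3 The Upper Bound

**Theorem 3.5.** *For each $\epsilon\in(0,1)$ there is a constant $K$ such that, for all independent errors, all $\tau>0$ and all $\delta\in(0,1]$,*
$$\mathsf{Plan}((1-\epsilon)\tau)\le\delta\quad\Longrightarrow\quad\mathsf{Peek}^\circ(\tau)\le K\delta\,(1+\ln(1/\delta))^k .$$
*Here $k$ is $0$ for unit costs, $\min\{1,\lfloor\log_2(1/\epsilon)\rfloor\}$ for additive costs, and $\lfloor\log_2(1/\epsilon)\rfloor$ for monotone costs.*

*Proof.* Fix a pattern, a class $(\gamma,R)$ and a point $y\in\mathcal N$. On the runs of this class that $y$ serves, each span meets a window of length $O(R)$ that is known before its block starts:

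- For $j\in A$, the window is centered at $y_j$.
- If $j$ is not large, the window is $[0,O(R)]$, by Lemma 3.3(c) with $I=\varnothing$ and $I'=\{j\}$.
- For the last large $j$, it is centered at $L-\ell_1-\dots-\ell_{j-1}$, by Lemma 3.3(b) and the previous case.

The probability of these runs is the integral of $1/W_\gamma$ over them under $Q_\gamma$. Apply Lemma 3.3(a), and then Lemma 3.2 for $j=r,\dots,1$. This bounds the probability by $O(\delta e^{-\eta R/4}R^r)$.

For each $R$ there are $O(R)$ values of $\gamma$, each with $O((LR)^k)$ points $y$. Summing over these, over $R$ and over the patterns gives $O(\delta L^k)$. ∎

**Corollary 3.6.** *If the hypothesis holds for both $Y$ and $-Y$, then every policy satisfies*
$$\Pr[\max_t|S_t|>\tau]\le2K\delta(1+\ln(1/\delta))^k.$$
*For symmetric errors, this bounds $\mathsf{Peek}(\tau)$ under the one-sided hypothesis alone.*

*Proof.* Stop at the first exit from $[-\tau,\tau]$. The exit is a guarded success for $Y$ or for $-Y$. ∎

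### 3.4 Matching Lower Bounds

For $k=0$, a single object shows that the bound is tight. The other cases use errors whose sizes are powers of two.

**Theorem 3.7.** *Let $k\ge1$ be an integer with $2^k\epsilon<1$. There are instances with symmetric errors and monotone costs in which $\delta=\mathsf{Plan}((1-\epsilon)\tau)$ is positive and arbitrarily small, and $\mathsf{Peek}^\circ(\tau)=\Omega(\delta\ln^k(1/\delta))$. For $k=1$ the costs can be additive.*

*Proof.* Let $M$ be large and $\theta=2^{-2Mk}$. There are two kinds of objects, each equal to $0$ unless stated otherwise.

- For $1\le j\le k$ and $1\le t\le M$, *probe* $(j,t)$ takes each value $\pm2^{j-1}$ with probability $\theta^{2^{j-1}}2^{t-2M}$.
- For $\mathbf t\in\{1,\dots,M\}^k$, *closer* $\mathbf t$ takes each value $\pm1$ with probability $2^{-t_1-\dots-t_k}$.

Let $T_{\mathbf t}$ consist of closer $\mathbf t$ and all probes $(j,t)$ with $t\le t_j$. The affordable sets are the subsets of the $T_{\mathbf t}$. For $k=1$, this family arises from the budget $C=2^{M+2}$, probe costs $2^t$ and closer costs $C-2^{t+1}+2$.

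Choose $\tau<2^k$ with $(1-\epsilon)\tau\ge2^k-1$. Exceeding either threshold then means reaching $2^k$.

*The policy.* Closer $\mathbf t$ and the $k$ probes $(j,t_j)$ are all positive with probability $\delta_0=\theta^{2^k}$, for every $\mathbf t$. In particular, $\delta\ge\delta_0$.

For each $j$ in turn, clean $(j,1),(j,2),\dots$ until the first nonzero outcome, at $t_j$, and give up if there is none. Then clean closer $\mathbf t$. All probes vanish simultaneously with probability at least $1/2$. So each $\mathbf t$ contributes at least $\delta_0/2$, and $\mathsf{Peek}^\circ(\tau)\ge M^k\delta_0/2$.

*The plans.* Consider a subset of $T_{\mathbf t}$, and put $x_j=\sum_{t\le t_j}2^{t-2M}\le1$. The probability of at least $n_j$ positive probes of size $2^{j-1}$, for every $j$, is at most
$$\theta^{\sum_jn_j2^{j-1}}\prod_jx_j^{n_j}.$$
If the positive probes total at least $2^k$, then some collection of at most $2^k$ of them does. This event therefore has probability $O(\delta_0)$.

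Otherwise, success requires a probe total of exactly $2^k-1$ and a positive closer. Since $x_j^2\le2^{2-2M}\le2x_{j+1}$, merging equal sizes until we reach the binary expansion of $2^k-1$ gives
$$\prod_jx_j^{n_j}=O\Big(\prod_jx_j\Big)=O(\theta\,2^{t_1+\dots+t_k}).$$
So this event also has probability $O(\delta_0)$. Hence $\delta=\Theta(\delta_0)$ and $M=\Theta(\ln(1/\delta))$. ∎

## 4 Related Work

Our model is that of [15], whose guarantees for MaxPr concern fixed plans and centered normal errors. Maximizing the probability of reaching a target is also studied in operations research, for plans by Henig [9] and for policies by İlhan, Iravani and Daskin [13]. Fu, Li and Xu [6] compute, for unit costs, a policy that reaches a $(1-\epsilon)$ fraction of the target with probability at least $\mathrm{OPT}-\epsilon$. Their output is adaptive, and their guarantee is empty when $\mathrm{OPT}<\epsilon$. A recent preprint [1] gives sharp tail bounds for adapted sums of bounded rewards in terms of their conditional means, and applies them to the problem of [13]. Our benchmark is instead the best plan for the same instance.

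Adaptivity gaps were studied for stochastic knapsack by Dean, Goemans and Vondrák [3], and later for stochastic probing [7, 14]. These works compare expected rewards for objectives such as additive, submodular and XOS functions. The indicator that a sum exceeds a threshold is not of this kind.

The closest general tool is decoupling [4]. Hitczenko [10] bounds every $L_p$ norm of an adapted sum by a universal constant times that of its conditionally independent version. Hitczenko and Montgomery-Smith extend this to other norms [11], and estimate tails of independent sums up to constant factors in the threshold [12]. Estimates that lose such a factor cannot separate the regimes in our table, whose transitions all occur within a factor $2$ in the threshold.

We borrow several ideas. Removing large outcomes and treating the rest exponentially appears in Hahn and Klass [8] and in [12]. Lower bounds by exponential tilting go back to Cramér [2]. The pigeonhole argument on subset sums in Lemma 3.4 is modeled on that of Eisenbrand and Shmonin [5].

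## 5 Conclusion and Future Work

Suppose that a surprise of a given size has probability at most $\delta$ under every plan. With additive costs, a guarded checker who peeks finds one $2.01$ times as large with probability $O(\delta)$. She can find one $1.99$ times as large with probability of order $\delta\log(1/\delta)$. No fixed ratio above $1$ allows a larger order, unless the costs are non-additive.

Our constants are very large, and we do not give an efficient algorithm for finding the plan. At the values $\epsilon=2^{-d}$ where an exponent changes, the upper and lower bounds differ by one logarithm. Nonlinear queries, such as uniqueness and robustness, remain open.

## Appendix

### A.1 Proofs for patterns and spans

*Proof of Lemma 3.1.* Put $b_q=\eta^{q+3}$ for $0\le q\le1/\eta$.

Suppose first that the outcomes of at least $b=b_{1/\eta}$ sum to more than $1$. Take the shortest prefix $T$ in which they do, and call them $x_1,\dots,x_r$. The first $r-1$ sum to at most $1$, so $rb\le1+b$. The guard, applied just before $x_r$, gives $Z(T)\ge-2$. Set $z=-2$.

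Lower $x_r$ to $\max\{b,1-x_1-\dots-x_{r-1}\}$, which puts the total in $[1,1+b]$. Round each $x_j$ down to a multiple $s_j$ of $\eta b$. Then $s_j\ge b$, and the total falls by at most $2\eta$.

Otherwise, for some $q<1/\eta$, the outcomes in $[b_{q+1},b_q)$ sum to at most $\eta$. Let $b=b_{q+1}$, and let $x_1,\dots,x_r$ be the outcomes of at least $b_q$. Their sum is at most $1$, so $rb\le\eta$. The whole run $T$ has $Z(T)\ge1-\sum_jx_j-\eta$. Round this lower bound down to a multiple $z$ of $\eta$, and round the $x_j$ as before. Then $\sum_js_j+z\ge1-3\eta$.

Only finitely many patterns arise in either case. ∎

*Proof of Lemma 3.2.* Let $p_t$ be the true jump probability of the block's $t$-th object. Let $h(t)$ and $h'(t)$ be the values of $h_j$ and $h_j'$ if the block ends there. All three are known before the $t$-th outcome.

Endings with $h(t)=1$ contribute at most $1$. The others contribute at most the expectation of $\sum p_t/h(t)$, taken over the steps reached with
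$$e^{-\beta}\le h(t)<1,\qquad h'(t)\le e^{-\alpha}.$$
We bound this sum on every run.

Among these steps with $h(t)\le e^{-\alpha}$, the first contributes at most $1$. Each later one contributes at most $\ln(h(t)/h(t-1))$, for a further total of at most $\beta-\alpha$.

Among those with $h(t)>e^{-\alpha}$, consider the last. Up to that step, all the $p_t$ but one sum to at most $e^{-\alpha}$. So these steps contribute at most $2$. ∎

### A.2 Proofs for the comparison with plans

We build plans from a *bulk*, which supplies the small outcomes, and several *parts*, which supply jumps.

**Lemma A.1.** *Let $\lambda\ge1/b$, suppose $\Lambda_i(\lambda)\ge0$ for all $i\in V$, and put $m_i=\Lambda_i'(\lambda)$. Then $0\le\Lambda_i(\lambda)/\lambda\le m_i\le b$. If $m(V)\le3$, then*
$$\Pr[Y(V)\ge m(V)-\eta]\ge\tfrac12\exp\Big(\sum_{i\in V}(\Lambda_i(\lambda)-\lambda m_i)-\lambda\eta\Big).$$

*Proof.* Tilt the law of each $Z_i$ by $e^{\lambda Z_i-\Lambda_i(\lambda)}$. Its mean becomes $m_i$, so $m_i\le b$. Convexity and $\Lambda_i(0)=0$ give $\Lambda_i(\lambda)\le\lambda m_i$.

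For real $x$,
$$x^2e^x\le(x^++2)(xe^x-e^x+1).$$
For $x\le0$ this says $e^{-x}\ge1-x+x^2/2$. For $x>0$ it says $(x+2)e^{-x}+x-2\ge0$, and this function increases from $0$.

Put $x=\lambda Z_i\le\lambda b$, take expectations, and use $\mathbb Ee^{\lambda Z_i}\ge1$. The tilted second moment of $Z_i$ is then at most $(b+2/\lambda)m_i\le3bm_i$. So $Z(V)$ has tilted variance at most $9b\le\eta^2/2$.

By Chebyshev's inequality, $|Z(V)-m(V)|\le\eta$ with tilted probability at least $1/2$. Undo the tilt on this event and use $Y(V)\ge Z(V)$. ∎

For a matching run with cleaned set $T$, put $\Psi(\lambda)=\sum_{i\in T}\Lambda_i(\lambda)^+$. This function is convex and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$.

**Lemma A.2.** *For almost every matching run there are $\lambda\ge1/b$ with $\Psi(\lambda)\le2\lambda$, a bulk $T_0\subseteq T$, and weights $m_i\in[0,b]$ supported on $T_0$ with $m(T_0)\le2$, such that the following holds. With $g=e^{\Psi(\lambda)-\lambda(z-\eta)}$,*
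$$\Pr[Y(T_0\setminus E)\ge z^+-8\eta]=\Omega(g)\qquad\text{whenever }m(E)\le4\eta .$$
*If $z\le0$, then $T_0=\varnothing$.*

*Proof.* At $\lambda>0$, the right derivative $\Psi'_+(\lambda)$ is the sum of $\Lambda_i'(\lambda)$ over the $i\in T$ with $\Lambda_i(\lambda)\ge0$. The left derivative is the sum over those with $\Lambda_i(\lambda)>0$.

We have $\Psi'_+(1/b)\le2$. Otherwise, Lemma A.1 applies at $\lambda=1/b$ to some $V\subseteq T$ with $2<m(V)\le3$. It gives $\Pr[Y(V)>1]\ge\frac12e^{-4/b}>\delta$, a contradiction.

Put $\mu=z-2\eta$. In both cases below, $m_i=\Lambda_i'(\lambda)$ on $T_0$.

*Case 1: $\Psi'_+(1/b)\ge\mu$.* Take $\lambda=1/b$, so that $\Psi(\lambda)\le2\lambda$ and $g=O(1)$. If $\mu\le0$, then $T_0=\varnothing$ works. If $\mu>0$, take $T_0=\{i\in T:\Lambda_i(\lambda)\ge0\}$. Then $m(T_0\setminus E)\ge z-6\eta$, and Lemma A.1 gives probability at least $\frac12e^{-3/b}$.

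*Case 2: $\Psi'_+(1/b)<\mu$.* Here $\mu>0$. Almost surely,
$$\lim_{\lambda\to\infty}\Psi(\lambda)/\lambda=\sum_{i\in T}(\operatorname{ess\,sup}Z_i)^+\ge z>\mu .$$
So $\Psi(\lambda)-\lambda\mu$ has a minimizer $\lambda>1/b$, where $\mu$ lies between the two one-sided derivatives.

Start with the objects of $T$ that have $\Lambda_i(\lambda)>0$. Add objects with $\Lambda_i(\lambda)=0$ until $\mu-b\le m(T_0)\le\mu$. Then $\Psi(\lambda)\le\lambda\mu$ and $m(T_0\setminus E)\ge z-7\eta$.

Each term $\Lambda_i(\lambda)-\lambda m_i$ is nonpositive, so deleting $E$ can only raise the right side in Lemma A.1. That side is therefore at least $\frac12e^{\Psi(\lambda)-\lambda\mu-\lambda\eta}=g/2$. ∎

For $\gamma\in\Gamma$, put $\omega_i=\Lambda_i(\gamma)^++\Lambda_i(\rho\gamma)^-$ for every object in the database. A *part* is a singleton or a set $P$ with $\omega(P)\le\kappa$, where $\kappa$ is chosen next. Subsets of parts are parts.

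**Lemma A.3.** *There is a constant $\kappa\in(0,b]$, independent of $\gamma$, such that every part $P$ and every $j$ satisfy*
$$\Pr[Y(P)\ge s_j-\eta/(2r)]\ge H_j(P)/8.$$

*Proof.* This is clear for singletons, so let $\omega(P)\le\kappa$. The function $\psi(x)=\rho e^x+1-\rho-e^{\rho x}$ is positive for $x\ne0$ and decreasing for $x\le0$. For $V\subseteq P$,
$$\mathbb E\psi(\gamma Z(V))\le\rho e^\kappa+1-\rho-e^{-\kappa}\le3\kappa .$$
Since $\gamma\ge1$, Markov's inequality gives $\Pr[Z(V)<-\eta/(2r)]\le1/4$ for a small enough constant $\kappa$.

Order $P$ and put $p_i=\Pr[Y_i\ge s_j]$. Consider the event that $i$ is the first object with $Y_i\ge s_j$ and that $Z(P\setminus\{i\})\ge-\eta/(2r)$. If the earlier $p$'s sum to at most $1/4$, this event has probability at least $p_i/2$. These events are disjoint, and the corresponding $p_i$ sum to at least $H_j(P)/4$. ∎

*Proof of Lemma 3.3.* Take $\lambda,T_0,m,g$ from Lemma A.2. Let $\gamma$ be the largest element of $\Gamma$ that is at most $\lambda$.

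**A test for plans.** Take at most $2r$ disjoint parts $F_a$, with labels $j_a$ satisfying $\sum_as_{j_a}>\sum_js_j-\epsilon'$. Let $E\supseteq\bigcup_aF_a$ have $m(E)\le4\eta$, and suppose $(T_0\setminus E)\cup\bigcup_aF_a$ is affordable.

The events in Lemmas A.2 and A.3 concern disjoint sets, so they are independent. When all of them occur, this plan's sum exceeds
$$\textstyle\sum_js_j-\epsilon'+z^+-9\eta\ge1-\epsilon.$$
Therefore
$$g\prod_aH_{j_a}(F_a)=O(\delta).\tag{1}$$

**Two parts from each block.** Let $D$ be the sum of $\Lambda_i(\rho\gamma)^-$ over the objects of $T$ other than the jumps. These objects have total weight $\omega+m$ at most $2\lambda+D+2$.

Hence any subset of $T$ splits into $O(\lambda+D)$ parts, each with $m$-weight at most $b$. To obtain them, isolate the jumps and the objects with $\omega_i+m_i>\kappa/2$, and pack the rest greedily into sets of weight at most $\kappa$.

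Sort $B_j$ by decreasing $\Pr[Y_i\ge s_j]$. The odd positions have $H_j\ge h_j/2$, and the even positions have $h_j'/2\le H_j\le h_j'$. By subadditivity, $B_j$ contains disjoint parts $P_j,P_j'$ with
$$H_j(P_j)=\Omega\Big(\frac{h_j}{\lambda+D}\Big),\qquad \Omega\Big(\frac{h_j'}{\lambda+D}\Big)\le H_j(P_j')\le h_j'.\tag{2}$$
These $2r$ parts have total $m$-weight at most $2\eta$, because either $rb\le\eta$ or $T_0=\varnothing$.

**The class.** Put
$$\Delta=\ln(\delta/g)+\textstyle\sum_j\ell_j,\qquad R=\lceil\lambda+D+\Delta^+\rceil.$$
Applying (1) to $P_1,\dots,P_r$ gives
$$\Delta\ge-r\ln(\lambda+D)-O(1).\tag{3}$$
So $|\Delta|=O(R)$. Also $|\ln g|=O(\lambda)$, which proves (b).

Applying (1) to the $P_j$ with $j\notin I'$ and the $P_j'$ with $j\in I$ gives $\ell(I')-\ell'(I)\le\Delta+O(R)$. This proves (c).

Finally, $(1-\eta/2)\lambda\le\rho\gamma\le\lambda$, $Z(T)\ge z$ and $z\le1$. Hence
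$$\ln W_\gamma=\rho\gamma Z(T)-\Psi(\rho\gamma)+D\ge-\ln g+\eta\lambda/2+D .$$
It follows that $\ln(\delta W_\gamma e^{\sum_j\ell_j})\ge\eta\lambda/2+D+\Delta$. By (3), this is at least $\eta R/4-O(1)$, which proves (a). ∎

### A.3 Proofs for the three cost models

*Proof of Lemma 3.4.* We may assume $A\ne\varnothing$. By Lemma 3.3(b), there is an integer $\bar L=O(LR)$ with $\sum_j\ell_j\le\bar L$ throughout the class.

**Monotone costs.** Replace each $\ell_j'$ by $\min\{\ell_j',\bar L\}$. This preserves Lemma 3.3(c). Put $\hat J_j=[\lfloor\ell_j\rfloor,\lfloor\ell_j'\rfloor+1]$, and let $G_j\ge1$ be the largest power of two that is at most its length.

Process $A$ in nondecreasing order of $G_j$. Call $j$ *dependent* if there are disjoint sets $I,I'$ of earlier free indices with
$$|s_j+s(I)-s(I')|<\epsilon',$$
and *free* otherwise.

Distinct sets of free indices have $s$-sums at least $\epsilon'$ apart, since otherwise the last processed index in their symmetric difference would be dependent. These sums lie in $[0,1+\eta-\epsilon']$, because $A$ omits a large index. As $2^{d+1}\epsilon'>1+\eta$, at most $d$ indices are free.

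For a free index $a$, let $y_a$ be a multiple of $G_a$ in $\hat J_a$.

For a dependent index $j$, the set $I\cup I'$ is nonempty because $j$ is large. Put $G=\max_{a\in I\cup I'}G_a\le G_j$ and $x=y(I')-y(I)$. Applying Lemma 3.3(c) in both directions gives
$$\ell(I')-\ell'(I)\le\ell_j'+O(R),\qquad \ell_j\le\ell'(I')-\ell(I)+O(R).$$
Each $\hat J_a$ with $a\in I\cup I'$ has length less than $2G$, so $x$ is within $2rG+O(R)$ of $\hat J_j$. That interval has length at least $G$. Hence some $y_j=x+tG$, with $t$ an integer and $|t|\le2r$, is within $O(R)$ of it.

The point $y$ is determined by the pairs $(G_a,y_a)$ for the free indices, together with $O(1)$ further choices. Each pair has at most
$$\sum_{G=1,2,4,\ldots\le\bar L+1}\Big(\frac{\bar L+1}{G}+1\Big)=O(\bar L)$$
values. This gives $O(\bar L^d)$ points, and also covers additive costs when $d=0$.

**Additive costs.** We show that $O(\bar L)$ points always suffice. Let $N=r+2/\eta+1$. For $1\le q\le N$ and $w\ge0$, let $\Phi_j^q(w)$ be the largest $x$ such that the database contains $q$ disjoint parts, each with cost at most $w$ and $H_j\ge x$. Empty parts are allowed. These functions are nondecreasing in $w$ and depend on the run only through $\gamma$.

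Take the parts in (2). Call a set $F$ *harmless* if $m(F)\le\eta$ and $H_a(P_a\setminus F)\ge H_a(P_a)/2$ for all $a$. Among any $N-1$ disjoint sets, one is harmless. Indeed, fewer than $2/\eta$ fail the first condition, and by subadditivity at most one fails the second for each $a$.

Let $U$ be the most expensive of $P_1',\dots,P_r'$, and let $w=c(U)$. Then
$$U\text{ is harmless},\qquad c(T\setminus U)\le C-w,\qquad c(P_j')\le w\ \text{ for all }j.\tag{4}$$
The rest of the argument uses only (4).

Replace each $P_a$ by $P_a\setminus U$, and fix $j$. Among $N$ parts attaining $\Phi_j^N(w)$, choose one, $F$, that is harmless for the new $P_a$. Apply (1) to $F$ with label $j$ and to the parts $P_a\setminus F$ with $a\ne j$, taking $E=U\cup F\cup\bigcup_aP_a$. We have $m(E)\le4\eta$. The plan lies in $(T\setminus U)\cup F$, so it is affordable. Since $\Delta\le R$, we obtain
$$\Phi_j^N(w)\le e^{O(R)}h_j.\tag{5}$$

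Put $x=H_j(P_j')$. If $x\le\Phi_j^N(w)$, take $q=N$. Otherwise, take the largest $q$ with $\Phi_j^q(w)\ge x$, which exists by (4) and is less than $N$. In the latter case $\Phi_j^q(w)<2x$. If not, we could delete $P_j'$ from the $q$ witnessing parts and add it as a new part, obtaining $\Phi_j^{q+1}(w)\ge x$.

In both cases, (2) and (5) give
$$e^{-O(R)}h_j'\le\Phi_j^q(w)\le e^{O(R)}h_j.$$
So $y_j=\min\{\bar L,\lfloor\ln(1/\Phi_j^q(w))\rfloor\}$ is within $O(R)$ of $J_j$.

The $rN$ integers of this form are monotone in $w$ and lie in $[0,\bar L]$. Jointly they take at most $rN\bar L+1$ values. There are $N^r$ ways to choose the indices $q$, so we obtain $O(\bar L)$ points.

**Unit costs.** We may take $C$ to be an integer. If $C<N$, the value $w$ above has at most $N$ possibilities, so $O(1)$ points suffice.

If $C\ge N$, fix $w=\lfloor C/N\rfloor$. Cut each part in (2) into at most $2N$ pieces of size at most $w$, and keep the piece with the largest $H_j$. This preserves (2).

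If $|T|\le C-w$, take $U=\varnothing$. Otherwise, $T$ contains $N-1$ disjoint sets of size $w$, and we take $U$ to be a harmless one. Now (4) holds with the same $w$ on every run, so $N^r=O(1)$ points suffice. ∎
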